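# Family-Wise Error Control for Large Panels with Dependent Units

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper establishes error control for post-selection covariate discovery in panels whose units are cross-sectionally dependent. The Panel-PoSI rule of Pelger and Zou requires $p$-values that are valid given the selections of all $N$ units. We require only validity given each unit's own selection. For sparse first stages, polynomially many covariates and Gaussian dependence with pairwise correlations at most $r$, the unchanged rule asymptotically controls the family-wise error rate at every level if and only if $r\log N\to0$. For any $r$ we give a modified rule with finite-sample control. It replaces a count of $K$ selections by $K^{1-r}N^{r+o(1)}$, and this exponent is optimal. A third procedure is asymptotically valid for every unknown noise covariance, and coincides with Panel-PoSI with high probability when the units are independent.

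## 1 Introduction

We want to decide which of many candidate covariates matter for a large panel whose units share unobserved shocks. Asset pricing is a typical case. Test portfolios are built from overlapping sets of stocks, so their residuals remain correlated after the candidate factors have been removed.

Pelger and Zou (2023) fit a sparse model to each unit and compare the post-selection $p$-values with thresholds computed from the selections of the whole panel. Their main result, Theorem 2, controls the family-wise error rate (FWER) if the $p$-values are valid conditional on all selections. Post-selection inference for a single regression delivers less, namely validity conditional on that regression's selection. The two properties agree for independent units. Dependent noise lies outside their theory, and they examine it by simulation.

The difficulty is that, under dependence, a small $p$-value can tend to occur together with a small count of selected hypotheses. The threshold is then generous at the wrong moment, and the FWER can approach one. A law of large numbers for the counts does not settle the question, because a weak covariate may be selected by only a few units.

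This paper determines the price of dependence. First, we extend the guarantee for the unchanged rule to correlations of order $o(1/\log N)$, and show that this range is the largest possible. Every pair of units may be correlated, the covariance may be singular, and each unit may use any sparse selection method.

Second, we treat correlations of any size $r$. Up to a factor $N^{o(1)}$, the correct multiplicity adjustment is the weighted geometric mean $K^{1-r}N^r$ of the data-driven count $K$ and the data-agnostic count $N$.

Third, we use regression residuals to dispense with any restriction on the noise covariance.

Section 2 sets up the model and Section 3 recalls the rule. Section 4 contains the main theorems, Section 5 treats an unknown covariance, and Section 6 concludes. The Appendix contains the proofs.

### 1.1 Related Literature

The closest work, besides Pelger and Zou (2023), concerns Bonferroni tests that count only selected hypotheses. Zhao, Small and Su (2019) and Ellis, Pecanka and Goeman (2020) select by thresholding a $p$-value and prove validity under independence. The latter also treat some positively correlated normal models, and give a limit result based on convergence of the selected fraction. Goeman and Solari (2024) compare conditional and unconditional error control. Yu and Guo (2026) obtain strong FWER control after screening under validity given the full screening vector. They note that, with dependent features, validity given one's own screening statistic does not imply this condition. We work under the weaker condition.

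The scale $1/\log N$ is classical for Gaussian maxima (Berman, 1964), and Datta and Dey (2026) study tests with fixed thresholds under weak Gaussian dependence. Our thresholds are random and our events are arbitrary measurable sets. Our first lower bound uses the mixture limit of Mittal and Ylvisaker (1975).

Our main tool is an inequality for intersections of Gaussian events. Isaksson and Mossel (2012) and Neeman (2014) show that half-spaces maximize such probabilities under nonnegative scalar correlations. Chen, Dafnis and Paouris (2015) prove Hölder inequalities governed by the spectrum of the covariance. We use the Hessian method found in Neeman's paper, in a martingale form as in Eldan (2015). The new element is a test function that compares a dependent panel with a randomly thinned independent one. We combine it with size estimation by exponential clocks (Cohen, 1997) and the product structure of query transcripts (Yao, 1979). Splitting a dependent family by graph coloring is also standard (Janson, 2004).

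## 2 Sparse Models with Dependent Units

There are $N\ge2$ units and $J$ covariates. The leading example is the linear panel
$$
Y^{(n)}=X\beta^{(n)}+\epsilon^{(n)}\in\mathbb R^T,\qquad n=1,\dots,N. \tag{1}
$$
Here $X$ is fixed, and the vectors $(\epsilon_t^{(1)},\dots,\epsilon_t^{(N)})$ are i.i.d. $\mathcal N(0,\Sigma)$ over $t$, with $\Sigma_{nn}>0$.

A first stage returns for each unit an *output*. It consists of an active set $M^{(n)}\subseteq\{1,\dots,J\}$ with at most $s$ elements, and $p$-values $p_j^{(n)}$ for $j\in M^{(n)}$. We call $(n,j)$ an *active cell* if $j\in M^{(n)}$, and a *null cell* if in addition its hypothesis is true. The hypothesis may depend on $M^{(n)}$, as it does for a coefficient in the selected model. Any configuration of true and false hypotheses is allowed.

**ASSUMPTION 1. Unit-wise valid $p$-values.** *For every $n$, every value $M$ of $M^{(n)}$ with positive probability, and every $j\in M$ whose hypothesis is true,*
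$$
\mathbb P\big(p_j^{(n)}\le x\mid M^{(n)}=M\big)\le x\qquad\text{for all }x\ge0 .
$$

The truncated Gaussian LASSO $p$-values of Lee, Sun, Sun and Taylor (2016), with fixed penalty and known variances, have this property whatever the correlations between units.

**ASSUMPTION 2. Gaussian dependence of strength $r$.** *There are jointly Gaussian vectors $G^{(1)},\dots,G^{(N)}$, each standard normal, such that the output of unit $n$ is a measurable function of $G^{(n)}$ and*
$$
\|\operatorname{Cov}(G^{(n)},G^{(n')})\|_{\rm op}\le r\qquad\text{for }n\ne n'.
$$

In model (1), $r$ is the largest absolute correlation between two units. The assumption does not restrict the law of any single unit, so it also allows non-Gaussian marginals, serial dependence and unbalanced panels. The case $r=0$ is independence.

## 3 Data-Driven Thresholds

Let $\mathcal K_j=\{n:j\in M^{(n)}\}$. The simultaneity counts and the cohesion coefficient of Pelger and Zou are
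$$
N_j=\sum_{n\in\mathcal K_j}|M^{(n)}|,\qquad \rho^{-1}=\sum_{j:\,\mathcal K_j\neq\emptyset}\frac{|\mathcal K_j|}{N_j}.
$$
At level $\gamma\in(0,1)$, their rule rejects an active cell when
$$
p_j^{(n)}\le\rho\gamma/N_j. \tag{2}
$$
A covariate is discovered when one of its cells is rejected. Let $V$ be the number of rejected null cells. The FWER is $\mathbb P(V\ge1)$.

The thresholds in (2) sum to $\gamma$ over the active cells. A union bound therefore controls the FWER if the $p$-values are valid given $\mathcal M=(M^{(1)},\dots,M^{(N)})$. This is their Theorem 2. The next example shows that Assumption 1 alone is not enough. We write $\bar\Phi$ for the standard normal survival function.

**Example.** In (1), take $J=1$, $\|X\|=1$, $\beta^{(n)}=0$ and $\epsilon^{(n)}=\sigma_n\xi$ with a common $\xi\sim\mathcal N(0,I_T)$. The LASSO selects for unit $n$ when $|X^\top Y^{(n)}|>T\lambda$. Equivalently, the uniform variable $U=2\bar\Phi(|X^\top\xi|)$ is below $u_n=2\bar\Phi(T\lambda/\sigma_n)$. The equal-tailed truncated Gaussian $p$-value is $2\min(U/u_n,\,1-U/u_n)$.

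Choose the scales so that $u_{n+1}=u_n(1-\gamma/(2n))$. If $u_{n+1}\le U<u_n$, exactly $n$ units are active and $p_1^{(n)}\le\gamma/n$, so (2) rejects. Hence the FWER is at least $u_1-u_{N+1}$. This tends to $u_1$, which can be arbitrarily close to one.

Our guarantees are not conditional on $\mathcal M$, and for rule (2) they cannot be. Let $Z_1,Z_2$ be standard normal with any correlation $r>0$. Let unit 1 always select and report $\bar\Phi(Z_1)$, and let unit 2 select when $Z_2>x$. Given that both select, the probability of rejection tends to one as $x\to\infty$.

## 4 Multiple Testing Adjustment under Dependence

### 4.1 Weak Correlation: The Unchanged Rule

Our main theorem removes the need to condition on the other units.

**THEOREM 1. FWER control with dependent units.** *There are absolute constants $c_0,C_0>0$ with the following property. Suppose Assumptions 1 and 2 hold and*
$$
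\Delta:=r\,s^2\log(eNJ/\gamma)\le c_0 .
$$
*Then rule (2) satisfies*
$$
\mathbb P(V\ge1)\le\mathbb EV\le\gamma\,(1+C_0\Delta^{1/7}).
$$

At $r=0$ we recover the bound $\gamma$ for independent units. The theorem involves neither $T$ nor the design, and the counts may be as small as one. For bounded $s$ and polynomial $J$, it allows the largest eigenvalue of the correlation matrix to be nearly of order $N/\log N$. Inequality (B.3) in the Appendix is a version with explicit constants.

The range of correlations cannot be enlarged.

**THEOREM 2. Sharp correlation threshold.** *Fix $s\ge1$ and $a>0$. Let $F_N(r,\gamma)$ be the supremum of the FWER of rule (2) under Assumptions 1 and 2 with $J\le N^a$. Then*
$$
\limsup_{N\to\infty}F_N(r_N,\gamma)\le\gamma\ \text{ for all }\gamma\in(0,1)\quad\Longleftrightarrow\quad r_N\log N\to0 .
$$
*If $r_N\log N\to\infty$, then $F_N(r_N,\gamma)\to1$ for every $\gamma$.*

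### 4.2 Any Correlation: The Interpolated Count

Beyond this threshold the counts have to be enlarged. Put $c_k=\Gamma(k+1)(e/k)^k$. For $\delta\in(0,1)$, define the *interpolated count*
$$
\hat N_\delta(x)=N\min\left\{1,\ \inf_{k>0:\ r(1+k)<1}\left[\frac{x+k}{N}\Big(\frac{c_k}{\delta}\Big)^{1/k}\right]^{1-r(1+k)}\right\}.
$$

**PROCEDURE 1. Testing with interpolated counts.**

1. Fix in advance a partition of the covariates into groups $\mathcal G_1,\dots,\mathcal G_g$, and set $\delta=\gamma/(2g)$.
2. Let $K_i$ be the number of units whose active set meets $\mathcal G_i$.
3. Reject an active cell $(n,j)$ with $j\in\mathcal G_i$ when
$$
p_j^{(n)}\le\frac{\delta}{|M^{(n)}\cap\mathcal G_i|\;\hat N_\delta(K_i)} .
$$

Singleton groups give each covariate its own count, as in (2). A single group gives thresholds that do not involve $J$.

**THEOREM 3. Finite-sample FWER control.** *Under Assumptions 1 and 2, Procedure 1 has FWER at most $\gamma$ for all $N,J,s$ and all $r\in[0,1]$. If $r<1$ and $\gamma$ are fixed and $\log g=o(\log N)$, then*
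$$
\hat N_\delta(x)\le x^{1-r}N^{r+o(1)}\qquad\text{uniformly in }1\le x\le N.
$$

For illustration, take $N=10{,}000$, $r=0.05$, $\gamma=0.05$, one group and ten active units. The choice $k=4$ gives $\hat N_\delta(10)\le197$, far below $N$.

When at most $K$ cells are active and $s=N^{o(1)}$, the procedure with one group rejects all $p$-values below $\gamma/(K^{1-r}N^{r+o(1)})$. No procedure achieves a better exponent.

**THEOREM 4. Optimality of the interpolated count.** *Let $r\in[0,1]$, $K\in\{1,\dots,N\}$, $t\in(0,1)$ and $\gamma<1/(4e)$. Suppose a procedure has FWER at most $\gamma$ for all panels satisfying Assumptions 1 and 2 with $s=1$. Suppose also that it rejects every $p$-value not exceeding $t$ whenever at most $K$ cells are active. Then*
$$
t\le\frac{48\,\gamma\sqrt{\log(eN/K)}}{K^{1-r}N^{r}} .
$$

## 5 Multiple Testing with an Unknown Covariance

We now return to model (1) with unrestricted $\Sigma$. The idea is to find the strongly correlated pairs from residuals and to place them in different subpanels.

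Let $H$ be a fixed $T\times d$ matrix with orthonormal columns and $H^\top X=0$. We require the output of unit $n$ to be a function of $(I-HH^\top)Y^{(n)}$. This is automatic for the LASSO $p$-values mentioned after Assumption 1, which depend only on $X^\top Y^{(n)}$.

**PROCEDURE 2. Testing on separated subpanels.** Fix $\tau>0$ and an integer $b\in\{1,\dots,N\}$.

1. Link distinct units $n,n'$ if the cosine of the angle between $H^\top Y^{(n)}$ and $H^\top Y^{(n')}$ exceeds $\tau$ in absolute value. Let $D$ be the maximum degree and $\chi=1+bD$.
2. Assign the units in turn to $\chi$ classes. Each unit chooses uniformly among the classes that do not yet contain a unit linked to it.
3. Apply rule (2) within each class, at level $\gamma/\chi$.

**THEOREM 5. FWER control for every covariance.** *Fix $\gamma$ and let $N\to\infty$ in model (1). Suppose Assumption 1 holds, $\tau\ge40\sqrt{\log N/d}$, and $\tau s^2\log(NJ)\to0$.*

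*(a) Procedure 2 has FWER at most $\gamma+o(1)$, uniformly over all $\beta$ and $\Sigma$.*

*(b) With probability at least $1-2/N$, only pairs with absolute correlation above $\tau/2$ are linked. On this event $D\le4\Lambda/\tau^2$, where $\Lambda$ is the largest eigenvalue of the correlation matrix. If there is no such pair, the procedure on this event is exactly rule (2).*

*(c) Let $s$ be bounded and $b\to\infty$. Consider any sequence of data sets with $\min_{j:\mathcal K_j\ne\emptyset}|\mathcal K_j|/\chi\to\infty$. For any given active cell, the ratio of its threshold to $\rho\gamma/N_j$ tends to one in probability over the random assignment.*

For bounded $s$, a suitable $\tau$ exists once $d/\log^3(NJ)\to\infty$, so $N$ may be far larger than $T$. By (b), the protection is asymptotically free for independent units. By (c), it is also free to first order in the presence of strong correlations, provided the counts are large relative to the number of linked neighbors.

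## 6 Conclusion

Unit-wise valid $p$-values suffice for data-driven simultaneity counts exactly up to correlations of order $o(1/\log N)$. For larger correlations the count must move geometrically towards $N$, and an unknown covariance can be handled through the residuals.

Some limits should be kept in mind. The constants in Theorem 1 are large, and we do not claim that the power $1/7$ or the factor $s^2$ is optimal. The lower bounds are worst cases over first stages, so a particular estimator may tolerate more dependence. Tuning parameters estimated jointly from all units are not covered.

## Appendix A. Comparison with a Thinned Independent Panel

**Lemma A.1. Intersection inequality.** *Let Assumption 2 hold. Let $h\ge0$ be an integer, $k>0$, and $\theta=1-r(h+k+1)>0$. Let $A_n\in\sigma(G^{(n)})$ have probability $q_n$. For any set $I$ of at most $h$ units,*
$$
\mathbb P\Big(\bigcap_{n\in I}A_n\cap\bigcap_{n\notin I}A_n^c\Big)\le\Psi(q):=\prod_{n\in I}q_n^\theta\int_0^1kz^{k-1}\prod_{n\notin I}\big(1-zq_n^{1/\theta}\big)\,dz .
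$$

**Proof.** First, we bound the second derivatives of $\Psi$. Set $\alpha_n=\theta$ for $n\in I$ and $\alpha_n=1/\theta$ otherwise. Then $\Psi(x)=\psi(a)$, where $a_n=x_n^{\alpha_n}$ and $\psi$ is affine in each coordinate. Define
$$
\phi_n=a_n\partial_n\psi,\qquad \phi_{nn'}=a_na_{n'}\partial_n\partial_{n'}\psi\quad(n\neq n').
$$
For $n\in I$ we have $\phi_n\ge0$ and $\alpha_n(\alpha_n-1)\le-(1-\theta)\alpha_n^2$. For $n\notin I$ we have $\phi_n\le0$ and $\alpha_n(\alpha_n-1)=(1-\theta)\alpha_n^2$. In both cases,
$$
x_n^2\partial_n^2\Psi=\alpha_n(\alpha_n-1)\phi_n\le-(1-\theta)\alpha_n^2|\phi_n|,\qquad x_nx_{n'}\partial_n\partial_{n'}\Psi=\alpha_n\alpha_{n'}\phi_{nn'}. \tag{A.1}
$$

We claim that
$$
\sum_{n'\ne n}|\phi_{nn'}|\le(h+k+1)|\phi_n|. \tag{A.2}
$$
Each $n'\in I\setminus\{n\}$ contributes exactly $|\phi_n|$. For the other terms, let $\Pi(z)=\prod_{n'\notin I\cup\{n\}}(1-za_{n'})$. Put $\ell=k$ if $n\in I$ and $\ell=k+1$ otherwise. With $C=k\prod_{n'\in I\cup\{n\}}a_{n'}$, we have $|\phi_n|=C\int_0^1z^{\ell-1}\Pi(z)\,dz$. Integration by parts gives
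$$
\sum_{n'\notin I\cup\{n\}}|\phi_{nn'}|=-C\int_0^1z^\ell\,\Pi'(z)\,dz=\ell|\phi_n|-C\,\Pi(1)\le\ell|\phi_n| .
$$
This proves (A.2).

Second, we construct a supermartingale. Realize $(G^{(n)})_n$ as the time-one value of a Brownian motion $(B_n(t))_n$ with the same covariance and natural filtration $\mathcal F_t$. Let $x_n(t)=\mathbb P(A_n\mid\mathcal F_t)$. If $q_n\in\{0,1\}$, this process is constant, and we omit its index from the sums below. Otherwise, for $t<1$, it is a smooth $(0,1)$-valued function of $(t,B_n(t))$, so $dx_n=v_n^\top dB_n$. By Assumption 2,
$$
d\langle x_n\rangle=\|v_n\|^2dt,\qquad |d\langle x_n,x_{n'}\rangle|\le r\|v_n\|\|v_{n'}\|\,dt .
$$
Put $y_n=\alpha_n\|v_n\|/x_n$. By Itô's formula and (A.1), twice the drift of $\Psi(x(t))$ is at most
$$
-(1-\theta)\sum_n|\phi_n|y_n^2+r\sum_{n\ne n'}|\phi_{nn'}|y_ny_{n'} .
$$
Use $y_ny_{n'}\le(y_n^2+y_{n'}^2)/2$, then (A.2) and the definition of $\theta$. The drift is nonpositive. Since $\Psi$ is bounded, $\mathbb E\Psi(x(t))\le\Psi(q)$ for $t<1$.

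Finally, $x_n(t)\to\mathbf 1_{A_n}$ almost surely as $t\to1$. The function $\Psi$ is continuous and nonnegative on $[0,1]^N$, and $\Psi((\mathbf 1_{A_n})_n)=1$ on the event in the statement. Bounded convergence completes the proof. ∎

An *$h$-rectangle* is an event $\bigcap_{n\in I}A_n\cap\bigcap_{n\notin I}A_n^c$ with $|I|\le h$, where each $A_n$ is determined by the output of unit $n$ and implies $M^{(n)}\neq\emptyset$.

For $y\in(0,1]$, let $Q_y$ be the following law of the outputs. Units are independent. Each has its original marginal law with probability $y$, and an empty active set otherwise. By Assumption 1, null $p$-values are valid given $\mathcal M$ under $Q_y$. The same is then true under any mixture of the laws $Q_y$.

**Lemma A.2. Domination by thinning.** *In the setting of Lemma A.1, let $k>h$, $\eta=1/\theta-1$ and $\kappa=N^{\eta h}k/(k-h)$. There is a mixture $Q$ of the laws $Q_y$ such that every $h$-rectangle $R$ satisfies*
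$$
\mathbb P(R)\le e^\eta\,\big(\kappa\,Q(R)\big)^\theta .
$$

**Proof.** Let $c=N^{-\eta}$. For $z,q\in[0,1]$ we have
$$
1-zq^{1+\eta}\le(1+\eta/N)(1-zcq). \tag{A.3}
$$
If $q\ge1/N$, this holds because $q^\eta\ge c$. If $0<q<1/N$, then $1-zcq\ge1/2$, and
$$
cq-q^{1+\eta}=cq\big(1-(Nq)^\eta\big)\le\eta\, q\log\frac1{Nq}\le\frac{\eta}{eN},
$$
which again gives (A.3).

Insert (A.3) in Lemma A.1. The resulting integral is at most one, so it is at most its own $\theta$th power. Thus
$$
\mathbb P(R)\le e^\eta\Big(\int_0^1kz^{k-1}\prod_{n\in I}q_n\prod_{n\notin I}(1-zcq_n)\,dz\Big)^\theta .
$$
The two products together equal $(zc)^{-|I|}Q_{zc}(R)$, which is at most $(zc)^{-h}Q_{zc}(R)$. The claim follows with $Q=\int_0^1(k-h)z^{k-h-1}Q_{zc}\,dz$. ∎

## Appendix B. Proof of Theorem 1

We estimate the weight $\rho/N_j$ by a random sequence of questions, few of which have the answer "yes". This reduces false rejections to $h$-rectangles. The randomization is used only in the proof.

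Fix $u\in(0,1]$ and an integer $m\ge1$ with
$$
\pi:=2e^{-mu^2/3}+e^{-m/4}<1 .
$$
Put $h=4ms$ and $k=h(1+1/u)$, and suppose that $\theta=1-r(h+k+1)>0$.

**Step 1: Estimating the weights.** The question $(n,i,l)$ asks whether $M^{(n)}$ contains both $i$ and $l$, where $i=l$ is allowed. For given $i$, exactly $N_i$ pairs $(n,l)$ give "yes", and $|\mathcal K_i|$ of them have $l=i$. For a covariate $j$ with $\mathcal K_j\neq\emptyset$, run two stages.

1. Give each pair $(n,l)$ a Poisson clock of rate one. When it rings, ask $(n,j,l)$. Stop at the time $S_1$ of the $m$th "yes".
2. Give each covariate $i$ a Poisson clock of rate one. When it rings, ask the questions $(n,i,l)$ in a fresh uniformly random order, until the first "yes" or the end of the list. Call a "yes" with $l=i$ a success. Stop at the time $S_2$ of the $m$th success.

All clocks and orders are independent of each other and of the data. We call them the *seed*.

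Given the data, the positive answers in stage 1 form a Poisson process of rate $N_j$. The successes in stage 2 form one of rate $\sum_{i:\mathcal K_i\ne\emptyset}|\mathcal K_i|/N_i=1/\rho$. Hence $N_jS_1$ and $S_2/\rho$ are independent Gamma$(m,1)$ variables, and $\hat w_j=S_1S_2/m^2$ satisfies
$$
\mathbb E_{\rm seed}\,\hat w_j=\rho/N_j. \tag{B.1}
$$

By the Chernoff bound, a Gamma$(m,1)$ variable is below $me^{-u}$ with probability at most $e^{-m(u-1+e^{-u})}\le e^{-mu^2/3}$. In stage 2, the positive answers are successes independently, each with probability at least $1/s$. More than $2ms$ of them are therefore needed with probability at most $\mathbb P(\mathrm{Bin}(2ms,1/s)<m)\le e^{-m/4}$.

Call a run *short* if it stops with at most $h-1$ positive answers. Since $m+2ms\le h-1$, with probability at least $1-\pi$ the run is short and $\hat w_j\ge e^{-2u}\rho/N_j$.

For a fixed seed, let $E_{nj}$ be the event that $(n,j)$ is a null cell, the run for $j$ is short, and $p_j^{(n)}\le e^{2u}\gamma\hat w_j$. We have shown that
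$$
(1-\pi)\,\mathbb EV\le\mathbb E_{\rm seed}\sum_{n,j}\mathbb P(E_{nj}). \tag{B.2}
$$

**Step 2: Counting rectangles.** Fix the seed and $(n,j)$. A run is determined by the set of questions answered "yes", because it can be replayed from that set. For a short run this set is nonempty and has at most $h-1$ elements. There are $NJ^2$ questions, so there are at most $(NJ^2)^{h-1}$ short runs.

The part of $E_{nj}$ on which a given short run occurs is an $h$-rectangle. To see this, let $I$ consist of $n$ and the units that answered "yes".

- The run occurs exactly when every unit gives its recorded answers.
- The run fixes $\hat w_j$, so the remaining conditions in $E_{nj}$ concern only unit $n$.
- The condition on each unit in $I$ implies that its active set is nonempty.
- For $n'\notin I$, the condition is the complement of the event that some question put to $n'$ in this run has the answer "yes". That event implies $M^{(n')}\ne\emptyset$.

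Thus each $E_{nj}$ is a disjoint union of $h$-rectangles. Their total number over all $(n,j)$ is at most $(NJ^2)^h$.

**Step 3: Changing the measure.** Lemma A.2 and Hölder's inequality give
$$
\sum_{n,j}\mathbb P(E_{nj})\le e^\eta\kappa^\theta(NJ^2)^{h(1-\theta)}\Big(\sum_{n,j}Q(E_{nj})\Big)^\theta .
$$
For a fixed seed, $\hat w_j$ is a function of $\mathcal M$. Under $Q$, null $p$-values are valid given $\mathcal M$. By (B.1) and the definition of $\rho$,
$$
\mathbb E_{\rm seed}\sum_{n,j}Q(E_{nj})\le e^{2u}\gamma\,\mathbb E_Q\sum_{j:\,\mathcal K_j\ne\emptyset}|\mathcal K_j|\frac{\rho}{N_j}\le e^{2u}\gamma .
$$
Combine these bounds with (B.2), Jensen's inequality and $\kappa^\theta\le(1+u)N^{h(1-\theta)}$. We obtain
$$
\mathbb EV\le\gamma\,\frac{(1+u)e^{2u+\eta}}{1-\pi}\left(\frac{(NJ)^{2h}}{\gamma}\right)^{1-\theta}. \tag{B.3}
$$

**Step 4: Choosing the parameters.** For $r=0$ the theorem is the union bound of Section 3. For $r>0$, take $u=\Delta^{1/7}$ and $m=\lceil u^{-5/2}\rceil$, and write $L=\log(eNJ/\gamma)$. Since $1-\theta\le4rh/u$, the logarithm of the last factor in (B.3) is at most
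$$
2hL(1-\theta)\le\frac{8rh^2L}{u}=\frac{128\,m^2\Delta}{u}\le512\,u .
$$
The same display shows $1-\theta=O(u)$. Also $\pi=O(u)$, because $mu^2\ge u^{-1/2}$. For a small absolute constant $c_0$ we therefore have $\theta\ge1/2$, $\pi\le1/2$ and $\eta=O(u)$. Then (B.3) gives $\mathbb EV\le\gamma(1+C_0u)$. ∎

## Appendix C. Proofs of Theorems 2, 3 and 4

Both lower bounds use a single covariate whose hypotheses are all true. No other covariate is ever selected. Let $F,\xi_1,\dots,\xi_N$ be standard normal and $U_1,\dots,U_N$ uniform on $(0,1)$, all independent. Put
$$
Z_n=\sqrt r\,F+\sqrt{1-r}\,\xi_n .
$$
Outputs that are functions of $(Z_n,U_n)$ satisfy Assumption 2.

### C.1 Proof of Theorem 2

Sufficiency follows from Theorem 1. For the other claims, fix $c>0$ and let $N$ be large. Put $r=c/\log N$, $\mu=\log N$ and $q=\mu/N$, and define $x$ by $\bar\Phi(x)=q$.

Unit $n$ selects if $Z_n>x$ or $U_n\le\sqrt\mu/N$. Its $p$-value is $U_n/q$ if $U_n\le\sqrt\mu/N$, and one otherwise. The selection probability is at least $q$, so Assumption 1 holds.

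Given $F$, the events $\{Z_n>x\}$ are independent with probability $\bar\Phi(x_F)$, where $x_F=(x-\sqrt rF)/\sqrt{1-r}$. Since $x^2\sim2\log N$, we have $x_F/x\to1$ and $(x^2-x_F^2)/2\to\sqrt{2c}\,F-c$. Mills' ratio yields
$$
\bar\Phi(x_F)/q\to W:=\exp(\sqrt{2c}\,F-c).
$$
The expected number of units with $U_n\le\sqrt\mu/N$ is $\sqrt\mu=o(\mu)$. By Chebyshev's inequality given $F$, the number $K$ of active units therefore satisfies $K/\mu\to W$ in probability.

With probability tending to one, the smallest $p$-value is $\min_nU_n/q$. Rule (2) then rejects exactly when $N\min_nU_n\le\gamma\mu/K$. The left side is independent of $F$ and converges in law to a standard exponential variable. Hence the FWER converges to
$$
f(c,\gamma)=\mathbb E\big[1-e^{-\gamma/W}\big].
$$

As $\gamma\downarrow0$, monotone convergence gives $f(c,\gamma)/\gamma\to\mathbb EW^{-1}=e^{2c}>1$. If $r_N\log N\not\to0$, the construction is admissible along a subsequence for some $c>0$, so control fails for small $\gamma$.

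If $r_N\log N\to\infty$, the construction is eventually admissible for every $c$. As $c\to\infty$, we have $W\to0$ in probability, so $f(c,\gamma)\to1$. ∎

### C.2 Proof of Theorem 3

Fix a group $\mathcal G$ with count $K$. Let $q_n=\mathbb P(M^{(n)}\cap\mathcal G\neq\emptyset)$ and $\mu=\sum_nq_n$. We may assume $\mu>0$.

First, we bound the lower tail of $K$. Take $k>0$ with $\theta=1-r(1+k)>0$. Convexity gives
$$
\sum_nq_n^{1/\theta}\ge A:=N(\mu/N)^{1/\theta}.
$$
Retain each unit independently with probability $y$. Apply Lemma A.1 with $h=0$ to the retained units, and average over the retained set:
$$
\mathbb E(1-y)^K\le\int_0^1kz^{k-1}\prod_n\big(1-yzq_n^{1/\theta}\big)dz\le\int_0^\infty kz^{k-1}e^{-yzA}dz=\frac{\Gamma(k+1)}{(yA)^k}.
$$
For an integer $x\ge0$, choose $y=k/(x+k)$. Then $(1-y)^{x}\ge e^{-k}$, with the convention $0^0=1$. Markov's inequality gives
$$
\mathbb P(K\le x)\le c_k\big((x+k)/A\big)^k. \tag{C.1}
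$$

Second, we show that $\mathbb P(\hat N_\delta(K)<\mu)\le\delta$. Let $x$ be the largest integer in $[0,N]$ with $\hat N_\delta(x)<\mu$. If there is none, the probability is zero. Otherwise, since $\mu\le N$, some admissible $k$ satisfies $(x+k)(c_k/\delta)^{1/k}<A$. Now (C.1) gives $\mathbb P(K\le x)\le\delta$.

Third, on the event $\hat N_\delta(K)\ge\mu$, a false rejection in $\mathcal G$ requires a null cell with
$$
p_j^{(n)}\le\frac{\delta}{\mu\,|M^{(n)}\cap\mathcal G|}.
$$
This threshold depends only on $M^{(n)}$. By Assumption 1, the expected number of such cells is at most $\sum_nq_n\delta/\mu=\delta$. Each group thus contributes at most $2\delta$, and the FWER is at most $2g\delta=\gamma$.

For the last claim, take $k=\sqrt{\log(e/\delta)/\log N}$, which tends to zero. Eventually $k\le1$ is admissible, $c_k\le e$, and $x+k\le2x$. Since $(e/\delta)^{1/k}=N^k$,
$$
\hat N_\delta(x)\le2N^{k}\cdot N(x/N)^{1-r-rk}\le2x^{1-r}N^{r+2k}.\qquad∎
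$$

### C.3 Proof of Theorem 4

Define $y\ge0$ by $\bar\Phi(y)=K/(2N)$. Put $q=\bar\Phi(y\sqrt{1-r})$ and $v=\min(tq,1/N)$. Unit $n$ selects if $Z_n>y\sqrt{1-r}$ or $U_n\le v$. Its $p$-value is $t$ if $U_n\le v$, and one otherwise. Assumption 1 holds because $v\le tq$.

The following three events are independent.

- $F\le0$. This has probability $1/2$.
- At most $K-1$ of the $\xi_n$ exceed $y$. This has probability at least $1/2$ by Markov's inequality.
- Exactly one $U_n$ is at most $v$. This has probability $Nv(1-v)^{N-1}\ge Nv/e$.

On their intersection at most $K$ cells are active, and one of them has $p$-value $t$. Therefore $\gamma\ge\min(Ntq,1)/(4e)$. As $\gamma<1/(4e)$, we get $t\le4e\gamma/(Nq)$.

It remains to bound $q$. The function $e^{x^2/2}\bar\Phi(x)$ is decreasing, so $q\ge\bar\Phi(y)e^{ry^2/2}$. We use the standard bounds
$$
\frac{e^{-y^2/2}}{\sqrt{2\pi}\,(1+y)}\le\bar\Phi(y)\le\tfrac12e^{-y^2/2}.
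$$
The upper bound gives $y^2\le2\log(N/K)$, so $1+y\le\sqrt{3\log(eN/K)}$. The lower bound then gives $e^{y^2/2}\ge(N/K)\big/\big(2.2\sqrt{\log(eN/K)}\big)$. Hence
$$
Nq\ge\frac{K^{1-r}N^r}{4.4\sqrt{\log(eN/K)}} .
$$
The claim follows from $4e\cdot4.4<48$. ∎

## Appendix D. Proof of Theorem 5

Let $R=(r_{nn'})$ be the correlation matrix and $e_n=H^\top Y^{(n)}/\sqrt{\Sigma_{nn}}$. The matrix with columns $e_n$ has $d$ i.i.d. $\mathcal N(0,R)$ rows and is independent of all outputs.

Put $u=\tau/8$, which is eventually at most $1/2$. Each of the $N^2$ quantities $\|e_n\|^2$ and $\|e_n\pm e_{n'}\|^2$, $n<n'$, is a multiple of a chi-squared variable with $d$ degrees of freedom. All of them lie within a factor $1\pm u$ of their means, except with probability at most $2N^2e^{-du^2/8}\le2/N$. On this event, polarization gives $|e_n^\top e_{n'}/d-r_{nn'}|\le u$. Every cosine is then within $2u/(1-u)\le\tau/2$ of $r_{nn'}$.

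**(a)** Condition on the $e_n$ and on the assignment, which leaves the law of the outputs unchanged. On the event above, each class satisfies Assumption 2 with $r=3\tau/2$. Apply Theorem 1 to each class at level $\gamma/\chi$, giving empty active sets to the units outside it. Since $\chi\le N^2$,
$$
\Delta\le\tfrac32\tau s^2\log(eN^3J/\gamma)\to0 .
$$
Summing over the classes bounds the FWER by $\gamma(1+o(1))+2/N$.

**(b)** On the same event, linked pairs have $|r_{nn'}|>\tau/2$. Since $R^2\preceq\Lambda R$, we have $\sum_{n'}r_{nn'}^2\le\Lambda$, and so $D\le4\Lambda/\tau^2$. If there are no links, then $\chi=1$.

**(c)** Fix the data and an active cell $(n,j)$, and let $\mathcal C$ be the class of $n$. At each step, any given class is chosen with probability at most $1/(\chi-D)$. Hence $l$ given distinct units share a class with probability at most $(\chi-D)^{1-l}$.

For two unlinked units, the class of the earlier one is available to the later one unless it contains one of the later unit's neighbors. They therefore share a class with probability at least $\chi^{-1}(1-D/(\chi-D))$.

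Take weights $x_{n'}\in[0,s]$ with sum $x\ge\min_{i:\mathcal K_i\neq\emptyset}|\mathcal K_i|$, and let $Z=(\chi/x)\sum_{n'\in\mathcal C}x_{n'}$. The preceding bounds give
$$
\mathbb EZ\ge\Big(1-\frac D{\chi-D}\Big)\Big(1-\frac{sD}x\Big),\qquad
\mathbb EZ^2\le\frac{\chi^2}{x^2}\Big(s^2+\frac{3sx}{\chi-D}+\frac{x^2}{(\chi-D)^2}\Big).
$$
Both right sides tend to one, so $Z\to1$ in $L^2$, uniformly over the weights.

Apply this to the weights $\mathbf 1\{i\in M^{(n')}\}$ and $|M^{(n')}|\,\mathbf 1\{i\in M^{(n')}\}$. Let a superscript $\mathcal C$ denote quantities computed within the class. Uniformly over $i$ with $\mathcal K_i\ne\emptyset$,
$$
\frac{\chi N_i^{\mathcal C}}{N_i}\to1\qquad\text{and}\qquad\frac{|\mathcal K_i^{\mathcal C}|/N_i^{\mathcal C}}{|\mathcal K_i|/N_i}\to1
$$
in probability, where $0/0=0$. The second ratio is at most $s$, so it also converges in $L^1$. Averaging it with the weights $\rho|\mathcal K_i|/N_i$ gives $\rho/\rho^{\mathcal C}\to1$ in $L^1$. The ratio of the thresholds is $\rho^{\mathcal C}N_j/(\chi\rho N_j^{\mathcal C})$, which therefore tends to one in probability. ∎

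## References

Berman, S. M. (1964). Limit theorems for the maximum term in stationary sequences. *Annals of Mathematical Statistics* 35.

Chen, W.-K., N. Dafnis and G. Paouris (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics* 280.

Cohen, E. (1997). Size-estimation framework with applications to transitive closure and reachability. *Journal of Computer and System Sciences* 55.

Datta, S. and M. Dey (2026). Some asymptotic results on multiple testing under weak dependence. arXiv:2602.21359.

Eldan, R. (2015). A two-sided estimate for the Gaussian noise stability deficit. *Inventiones Mathematicae* 201.

Ellis, J. L., J. Pecanka and J. Goeman (2020). Gaining power in multiple testing of interval hypotheses via conditionalization. *Biostatistics* 21.

Goeman, J. and A. Solari (2024). On selection and conditioning in multiple testing and selective inference. *Biometrika* 111.

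Isaksson, M. and E. Mossel (2012). Maximally stable Gaussian partitions with discrete applications. *Israel Journal of Mathematics* 189.

Janson, S. (2004). Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms* 24.

Lee, J. D., D. L. Sun, Y. Sun and J. E. Taylor (2016). Exact post-selection inference, with application to the lasso. *Annals of Statistics* 44.

Mittal, Y. and D. Ylvisaker (1975). Limit distributions for the maxima of stationary Gaussian processes. *Stochastic Processes and their Applications* 3.

Neeman, J. (2014). A multidimensional version of noise stability. *Electronic Communications in Probability* 19.

Pelger, M. and J. Zou (2023). Inference for large panel data with many covariates. arXiv:2301.00292.

Yao, A. C. (1979). Some complexity questions related to distributive computing. *Proceedings of STOC*.

Yu, L. and W. Guo (2026). Screening-guided multiple testing for strong familywise error control. arXiv:2612.31759.

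Zhao, Q., D. S. Small and W. Su (2019). Multiple testing when many $p$-values are uniformly conservative, with application to testing qualitative interaction in educational interventions. *Journal of the American Statistical Association* 114.
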